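# A Hybrid ADMM for Nonconvex QCQPs: Counterexamples and a Corrected Local Convergence Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article examines the main theorem of Pei, Wan, Dai, and Rea (2023), which asserts that their hybrid alternating direction method of multipliers (ADMM) converges linearly to an optimal primal-dual solution of a nonconvex quadratically constrained quadratic program (QCQP). That theorem is false, so no proof at full strength exists. Examples in two and three variables satisfy all of its hypotheses and show that optimality, convergence, and the linear rate can each fail. A weaker, local theorem is then proved by a short argument. Consider a minimizer with independent active constraint gradients, strict complementarity, and second-order sufficiency. The second stage of the method converges linearly to it from all nearby primal-dual points, provided that the consensus multiplier is zero and the penalties are nondecreasing, bounded, and initially satisfy two explicit matrix inequalities.

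## I. INTRODUCTION

Discretized trajectory optimization problems with polynomial dynamics can be written as nonconvex QCQPs, for which ADMM offers inexpensive iterations. For example, the authors in [1] formulate a Mars entry problem in this way and solve it with a two-stage hybrid ADMM. The method keeps two copies of the unknown vector, updates them alternately, and averages them in its second stage. The main theorem of [1], Theorem V.8, claims that this stage converges linearly to an optimal primal-dual solution for arbitrary nondecreasing positive penalties. We are not aware of another proof of this claim or of a published correction.

Related guarantees require more structure or are local. For example, the authors in [2] obtain a linear rate for convex problems from primal and dual optimality gaps, and the argument in [1] has a similar form. The author in [3] proves local convergence of the standard ADMM with nonconvex constraints under second-order sufficiency. The authors in [4] obtain a local linear rate for composite problems with polyhedral structure. The authors in [5] treat multi-affine quadratic constraints under strong convexity and a rank condition. These works do not address the averaged iteration of [1].

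The tools used here are classical. Proving local convergence of a multiplier iteration through its linearization goes back at least to Polyak [6]. The linear iteration that arises is of Arrow–Hurwicz, or inexact Uzawa, type [7], [8]. Reducing the eigenvalue problem of such an iteration to a scalar quadratic is also a known technique; see, e.g., [9]. What is specific to the hybrid ADMM is that its two primal updates and their average combine into one symmetric preconditioner. An identity for this preconditioner then makes the usual restriction on the dual step size automatic.

The contributions of this article are as follows:

1. counterexamples to Theorem V.8 of [1], one of which applies to every initialization and every choice of parameters;
2. a self-contained proof of local linear convergence at a regular minimizer, for a zero consensus multiplier and bounded nondecreasing penalties satisfying an explicit condition;
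3. examples showing that the restrictions on the starting point, the consensus multiplier, and the consensus penalty cannot be dropped.

Section II states the problem and the algorithm. Section III gives the counterexamples, Section IV presents the corrected theorem, and Section V concludes. The proofs deferred from Section IV are in the appendices. No result of [1] is used.

## II. PRELIMINARY AND NOTATIONS

### A. QCQP and Optimality Conditions

Writing all constraints with one family of real symmetric matrices, problem (41) of [1] is

$$
\min_{z\in\mathbb R^n} z^TA_0z\quad\text{subject to}\quad r_l(z,z)=0\ \ (l\in\mathcal E),\qquad r_l(z,z)\le 0\ \ (l\in\mathcal I), \tag{1}
$$

where $r_l(x,z)=x^TA_lz-a_l$. The vector $y$ collects the multipliers called $\mu$ and $\lambda$ in [1].

A pair $(w,y)$ is a *Karush–Kuhn–Tucker (KKT) pair* if $w$ is feasible, $y_l\ge0$ and $y_lr_l(w,w)=0$ for $l\in\mathcal I$, and

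$$
\Big(A_0+\sum_{l\in\mathcal E\cup\mathcal I} y_lA_l\Big)w=0. \tag{2}
$$

It is an *optimal primal-dual solution* if, in addition, $w$ is a global minimizer. We call $w$ *stationary* if it belongs to a KKT pair. Linear convergence means R-linear convergence, as in [1].

### B. Framework of Hybrid ADMM

Let $p=(\zeta_1,\zeta_2,\zeta_3)$ be the positive penalties, and let $\nu$ be the multiplier of the consensus constraint $x=z$. Put $\sigma_l=\zeta_2$ for $l\in\mathcal E$ and $\sigma_l=\zeta_3$ for $l\in\mathcal I$.

For $l\in\mathcal E$, set $\Gamma_l=1$. For $l\in\mathcal I$, set $\Gamma_l(x,z,y)=1$ if $y_l+\zeta r_l(x,z)>0$, and $\Gamma_l(x,z,y)=0$ otherwise. Here $\zeta>0$ is a fixed constant. Taking $\zeta=\zeta_3$ instead changes none of the arguments.

In the second stage, both primal copies begin each step at a common value $w$. Lines 17–22 of Algorithm 1 in [1] compute $x$, $z$, $w^+$, and $y^+$ from

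$$
A_0w+\nu+\zeta_1(x-w)+\sum_l\Gamma_l(w,w,y)\,[y_l+\sigma_lr_l(x,w)]\,A_lw=0, \tag{3a}
$$

$$
A_0x-\nu+\zeta_1(z-x)+\sum_l\Gamma_l(x,w,y)\,[y_l+\sigma_lr_l(x,z)]\,A_lx=0, \tag{3b}
$$

$$
w^+=\tfrac12(x+z),\qquad y_l^+=y_l+\sigma_lr_l(w^+,w^+), \tag{3c}
$$

where $y_l^+$ is replaced by its positive part for $l\in\mathcal I$. Equations (3a) and (3b) are (50) and (52) of [1]. They are linear systems in $x$ and $z$, respectively, with matrices $\succeq\zeta_1I$, so each has a unique solution. We write $u^k=(w^k,y^k)$. The stopping test is omitted because the claim concerns the infinite sequence.

The averaging has two consequences.

- The update $\nu^+=\nu+\zeta_1(w^+-w^+)$ leaves $\nu$ constant throughout the second stage.
- The test in the penalty rule (47a) of [1] reads $0\ge\tau\cdot0$ and always succeeds. That rule therefore gives $\zeta_1^k=\beta^k\zeta_1^0$, where $\beta\ge1$ is the growth parameter.

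The first stage performs a bounded number of such steps without averaging. It uses the previous $z$ in place of $w$, evaluates the first switch at the previous pair $(x,z)$, and updates the multipliers with $x-z$ and $r_l(x,z)$.

## III. COUNTEREXAMPLES TO THE CONVERGENCE CLAIM

Theorem V.8 of [1] has three hypotheses:

- The problem is smooth and feasible, and its objective is bounded below (Assumption V.2).
- The sum of the equality matrices and the sum of the inequality matrices have full rank (Assumption V.3).
- The penalties are positive and nondecreasing.

Assumption V.3 also has a second wording, in terms of the ranks of these matrices applied to a nonzero vector. Every example below has one equality and one inequality, each with a nonsingular matrix, so both wordings hold. Every example is also feasible and has $A_0\succeq0$, so Assumption V.2 holds.

### A. Failure for Every Initialization

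Consider the problem

$$
\min\ (z_1+z_2)^2+z_2^2\quad\text{subject to}\quad z_1^2+z_2^2=2,\qquad 2z_1^2+z_2^2\le b. \tag{4}
$$

Here $A_0=\begin{bmatrix}1&1\\1&2\end{bmatrix}$, $A_1=I$, and $A_2=\operatorname{diag}(2,1)$.

**THEOREM III.1** For $b=2$, problem (4) satisfies Assumptions V.2 and V.3 of [1] but has no KKT pair. Hence the conclusion of Theorem V.8 fails for every initialization and every penalty sequence.

**PROOF** Subtracting the constraints gives $z_1^2\le0$, so the feasible points are $(0,\pm\sqrt2)$. At either point, the first component of (2) equals $\pm\sqrt2$ for every $y$. ∎

### B. Failure Near a Regular Global Minimizer

Adding a constraint qualification does not repair the claim, nor does asking only for convergence of the primal iterates. Consider

$$
A_0=\operatorname{diag}(1,1,0),\qquad A_1=A_2=\operatorname{diag}(1,-1,1),\qquad a_1=1,\quad a_2=2, \tag{5}
$$

with $\mathcal E=\{1\}$ and $\mathcal I=\{2\}$. The global minimizers are $(0,0,\pm1)$, with $y=0$. At these points the inequality is inactive, the equality has a nonzero gradient, and $A_0$ is positive definite on the tangent plane.

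Every point $(s,s,1)$ is feasible. It is stationary only for $s=0$, because the third component of (2) forces $y_1+y_2=0$, and the first then gives $s=0$.

**THEOREM III.2** For problem (5), start the second stage from $w^0=(s_0,s_0,1)$, $y^0=0$, and $\nu=(h,h,0)$. For any positive penalties, $w^k=(s_k,s_k,1)$ and $y^k=0$, where

$$
s_{k+1}=\Big(1-\frac1{\zeta_1^k}\Big)\Big(1-\frac1{2\zeta_1^k}\Big)s_k-\frac{\zeta_1^k-1}{2(\zeta_1^k)^2}\,h. \tag{6}
$$

For every $s_0\ne0$, however small, the following statements hold.

1. If $h=0$ and $\zeta_1^k=\beta^k\zeta_1^0$ with $\beta>1$ and $\zeta_1^0>1$, then $w^k$ converges to a nonstationary point.
2. If $h=0$ and $\zeta_1^k=k+2$, then $w^k$ converges to a global minimizer, but not linearly.
3. If $h=0$ and $\zeta_1^k\equiv\zeta_1\le1/3$, then $|s_k|\ge|s_0|$ for all $k$. If $\zeta_1<1/3$, then $|s_k|\to\infty$.
4. If $h\ne0$ and $\zeta_1^k\equiv2$, then $w^k$ converges to a nonstationary point.

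**PROOF** For any two points $x,z$ of the line $\{(s,s,1)\}$, we have $r_1(x,z)=0$ and $r_2(x,z)=-1$. With $y=0$, the sums in (3a) and (3b) therefore vanish on this line. The unique solutions are $x=(s_x,s_x,1)$ and $z=(s_z,s_z,1)$, with

$$
s_x=s_k-\frac{s_k+h}{\zeta_1^k},\qquad s_z=s_x-\frac{s_x-h}{\zeta_1^k}. \tag{7}
$$

Averaging gives (6), and (3c) gives $y^{k+1}=0$.

In case 1, the factors in (6) lie in $(0,1)$ and $\sum_k1/\zeta_1^k<\infty$, so their infinite product is positive.

In case 2, the $k$th factor lies between $\frac{k+1}{k+2}$ and its square. Hence $(k+1)^{-2}\le s_k/s_0\le(k+1)^{-1}$.

In case 3, the factor equals $1$ for $\zeta_1=1/3$ and exceeds $1$ for smaller $\zeta_1$.

In case 4, $s_{k+1}=(3s_k-h)/8$, so $s_k\to-h/5\neq0$. ∎

Case 1 uses the penalty rule of [1] itself, and the first stage does not prevent it. Started at $(s,s,1)$ with $s\ne0$ and zero multipliers, the first stage stays on the same line. It follows (7), with the previous $s_z$ in place of $s_k$ and with $h^+=s_x$. For a fixed iteration limit, all of its primal iterates tend to $(s,s,1)$ as $\zeta_1^0\to\infty$. Thus, for large $\zeta_1^0$, it hands over a point with $s_0\ne0$. Resetting the multipliers and penalties to their initial values then gives case 1.

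Case 1 also locates two errors in Appendix D of [1]. First, that proof infers optimality from vanishing steps and residuals. Here the steps vanish and every iterate is feasible, yet the limit is not stationary. Second, it treats the primal gap $\Delta_p^k$ as nonnegative. As defined in [1], this gap is the change of the augmented Lagrangian over one primal step, which here equals $2(s_{k+1}^2-s_k^2)<0$.

## IV. LOCAL CONVERGENCE ANALYSIS

### A. Assumptions and Linearization

Fix a KKT pair $u^*=(w^*,y^*)$, and define

$$
\mathcal A=\{l: r_l(w^*,w^*)=0\},\qquad H=A_0+\sum_{l\in\mathcal A}y_l^*A_l .
$$

Let $G$ be the matrix with rows $(A_lw^*)^T$, $l\in\mathcal A$.

**Assumption IV.1** The matrix $G$ has full row rank, $y_l^*>0$ for $l\in\mathcal A\cap\mathcal I$, and $v^THv>0$ for every nonzero $v\in\ker G$.

These are the usual conditions of linear independence, strict complementarity, and second-order sufficiency. They imply that $w^*$ is a strict local minimizer [10, Th. 12.6].

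For a penalty vector $p$, put

$$
\Sigma=\operatorname{diag}(\sigma_l)_{l\in\mathcal A},\qquad D=G^T\Sigma G,\qquad Q=\zeta_1I+D,\qquad K=H+2D.
$$

**DEFINITION IV.2** A penalty vector $p$ is *admissible* if $0\prec K\prec3Q$, that is,

$$
H+2D\succ0,\qquad 3\zeta_1I+D-H\succ0. \tag{8}
$$

Increasing any penalty preserves (8). The second inequality holds whenever $3\zeta_1>\lambda_{\max}(H)$.

Under Assumption IV.1, the first inequality holds for large $\zeta_2$ and $\zeta_3$, by Finsler's lemma. Indeed, otherwise there would be unit vectors $v_j$ with $v_j^THv_j+j\|Gv_j\|^2\le0$. These would accumulate at a unit vector $v\in\ker G$ with $v^THv\le0$. Hence all sufficiently large penalties are admissible.

**LEMMA IV.3** Let Assumption IV.1 hold, let $\nu=0$, and let $\mathcal P\subset(0,\infty)^3$ be compact. There is a neighborhood $U$ of $u^*$ such that, for $u\in U$ and $p\in\mathcal P$, step (3) is a map $u^+=F_p(u)$ that is smooth in $(u,p)$ and satisfies $F_p(u^*)=u^*$.

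Its Jacobian at $u^*$ is $J_p=\operatorname{diag}(M_p,0)$, where the zero block corresponds to the inactive multipliers. The block $M_p$ acts on a variation $(v,e)$ of $(w,y_{\mathcal A})$ by

$$
v^+=v-P(Kv+G^Te),\qquad e^+=e+2\Sigma Gv^+, \tag{9}
$$

where $P=\tfrac12Q^{-1}(3Q-K)Q^{-1}$.

**PROOF** See Appendix A. ∎

**LEMMA IV.4** Let Assumption IV.1 hold, and suppose that $K\succ0$. Then all eigenvalues of $M_p$ lie in the open unit disk if and only if $K\prec3Q$.

**PROOF** See Appendix B. ∎

### B. Linear Convergence

**THEOREM IV.5** Let Assumption IV.1 hold, let $p^0$ be admissible, and fix $\bar p\ge p^0$ componentwise. There exist $\eta>0$, $C\ge1$, and $\theta\in(0,1)$ with the following property. If $\nu=0$, $\|u^0-u^*\|\le\eta$, and $p^0\le p^1\le\cdots\le\bar p$, then the second-stage iterates satisfy

$$
\|u^k-u^*\|\le C\theta^k\|u^0-u^*\|\qquad\text{for all }k\ge0. \tag{10}
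$$

If, in addition, $H\succeq0$, then $u^*$ is an optimal primal-dual solution, and every positive $p^0$ with $3\zeta_1^0>\lambda_{\max}(H)$ is admissible.

**PROOF** See Appendix C. ∎

The constants are the same for all such penalty sequences, so the penalties may be chosen adaptively. In Algorithm 1 of [1], the requirements on $\nu$ and on boundedness are met by setting $\nu=0$ at line 15 and either taking $\beta=1$ or capping the penalties.

### C. Scope of the Result

Problem (5) satisfies Assumption IV.1 at $(0,0,1)$, and there (8) reduces to $\zeta_1>1/3$. Thus, by Theorem III.2:

- cases 1 and 2 show that the upper bound on $\zeta_1^k$ cannot be dropped;
- case 3 shows that the condition $K\prec3Q$ cannot be dropped, and that the constant $3$ cannot be increased;
- case 4 shows that the condition $\nu=0$ cannot be dropped.

A restriction on the starting point is also needed, since $w^0=0$ and $\nu=0$ give $w^k=0$ for all $k$, and $0$ is infeasible for (5). Finally, the limit in Theorem IV.5 need not be globally optimal.

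**PROPOSITION IV.6** For problem (4) with $b=3$, take $\nu=0$ and constant positive penalties with $\zeta_2=\zeta_3=7$. There is an open set of starting pairs $(w^0,y^0)$ from which the second stage converges linearly to a point that is not a global minimizer.

**PROOF** Take $w^*=(1,1)$ and $y^*=(-4,1)$. Both constraints are active, and

$$
H=\begin{bmatrix}-1&1\\1&-1\end{bmatrix},\qquad G=\begin{bmatrix}1&1\\2&1\end{bmatrix},\qquad K=\begin{bmatrix}69&43\\43&27\end{bmatrix}.
$$

Since $Hw^*=0$, $y_2^*>0$, and $G$ is nonsingular, $u^*$ is a KKT pair satisfying Assumption IV.1. The matrix $K$ has positive diagonal and determinant $14$, and $H\preceq0$. Hence (8) holds for every $\zeta_1>0$, and Theorem IV.5 applies. The objective equals $5$ at $w^*$ and $1$ at the feasible point $(1,-1)$. ∎

We do not claim that Assumption IV.1, the condition $K\succ0$, or the upper bounds on $\zeta_2^k$ and $\zeta_3^k$ are necessary. We also do not prove that the first stage reaches the required neighborhood. The simulation in [1] has 3257 equalities in 3070 unknowns, so its constraint gradients are dependent and Theorem IV.5 does not cover it. The counterexamples concern the convergence theorem and do not contradict the numerical results reported there.

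## V. CONCLUSION

The convergence theorem for the hybrid ADMM in [1] is false under its stated hypotheses. A local version holds under Assumption IV.1, with a zero consensus multiplier and bounded nondecreasing penalties satisfying (8). Its proof needs only the linearization of one step, a matrix identity, a scalar quadratic equation, and a compactness argument for varying penalties.

## APPENDIX A: PROOF OF LEMMA IV.3

Define $F_p$ by making three changes in (3), with $\nu=0$:

- fix $\Gamma_l=1$ for $l\in\mathcal A$ and $\Gamma_l=0$ otherwise;
- omit the positive part for $l\in\mathcal A$;
- set $y_l^+=0$ for $l\notin\mathcal A$.

The two linear systems are positive definite, so $F_p(u)$ is smooth in $(u,p)$. It does not depend on the inactive multipliers. At $u^*$, the KKT conditions give $x=z=w^*$, and hence $F_p(u^*)=u^*$.

For $l\in\mathcal I$, evaluate along this modified step the three quantities

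$$
y_l+\zeta r_l(w,w),\qquad y_l+\zeta r_l(x,w),\qquad y_l+\sigma_lr_l(w^+,w^+).
$$

At $u^*$ they are positive for $l\in\mathcal A$ and negative for $l\notin\mathcal A$. By continuity and compactness, these signs persist on $U\times\mathcal P$ for some neighborhood $U$ of $u^*$. On that set, $F_p$ coincides with step (3).

Let $v_x$ and $v_z$ be the variations of $x$ and $z$. Differentiating (3a) and (3b) at $u^*$ gives

$$
Hv+\zeta_1(v_x-v)+G^Te+D(v_x+v)=0,
$$

$$
Hv_x+\zeta_1(v_z-v_x)+G^Te+D(v_z+v_x)=0.
$$

With $g=Kv+G^Te$, these equations read

$$
v_x=v-Q^{-1}g,\qquad v_z=v_x-Q^{-1}(Kv_x+G^Te)=v-2Q^{-1}g+Q^{-1}KQ^{-1}g.
$$

Their average is $v^+=v-Pg$. Differentiating the multiplier update in (3c) gives $e^+=e+2\Sigma Gv^+$. ∎

## APPENDIX B: PROOF OF LEMMA IV.4

*Sufficiency.* Suppose that $N=3Q-K\succ0$. Then $P^{-1}=2QN^{-1}Q$, and expanding the right-hand side below gives

$$
2P^{-1}-K-Q=(N-2Q)N^{-1}(N-2Q)\succeq0.
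$$

Since $Q=\zeta_1I+D$, it follows that

$$
2P^{-1}-K-D\succeq\zeta_1I. \tag{11}
$$

Let $(v,e)\neq0$ be a complex eigenvector of $M_p$ with eigenvalue $t$. By (9),

$$
(t-1)P^{-1}v+Kv+G^Te=0,\qquad (t-1)e=2t\,\Sigma Gv. \tag{12}
$$

If $v=0$, then $G^Te=0$ and so $e=0$. Hence $v\ne0$. If $t=1$, then $Gv=0$, and the first equation gives $\bar v^TKv=0$, contrary to $K\succ0$. Hence $t\ne1$, and eliminating $e$ yields

$$
\Big[(t-1)P^{-1}+K+\frac{2t}{t-1}D\Big]v=0. \tag{13}
$$

Put

$$
d=\bar v^TDv\ge0,\qquad \kappa=\bar v^TKv>0,\qquad m=\bar v^T(2P^{-1}-K-D)v,
$$

so that $m>0$ by (11). Let $\omega=(t+1)/(t-1)$. Then $1/(t-1)=(\omega-1)/2$ and $t/(t-1)=(\omega+1)/2$. Multiplying (13) on the left by $2\bar v^T/(t-1)$ therefore gives

$$
d\omega^2+\kappa\omega+m=0.
$$

In particular, $\omega\ne0$. Dividing by $\omega$ and taking real parts, we obtain

$$
\big(d+m/|\omega|^2\big)\operatorname{Re}\omega=-\kappa<0.
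$$

Since $\operatorname{Re}\omega=(|t|^2-1)/|t-1|^2$, we conclude that $|t|<1$.

*Necessity* (not used in Theorem IV.5). Suppose that $3Q-K$, and hence $P$, is not positive definite. If $P$ is singular, the first block row $P\,[K\ \ G^T]$ of $I-M_p$ is rank deficient, so $1$ is an eigenvalue of $M_p$.

Otherwise, $P^{-1}$ has a negative eigenvalue. The symmetric matrix in (13) is then positive definite for real $t$ slightly above $1$, and it has a negative eigenvalue for large $t$. It is therefore singular at some $t>1$. A null vector $v$, together with $e=2t\Sigma Gv/(t-1)$, solves (12). Thus $t$ is an eigenvalue of $M_p$. ∎

## APPENDIX C: PROOF OF THEOREM IV.5

Every $p$ in the box $\mathcal P=[p^0,\bar p]$ is admissible. By Lemmas IV.3 and IV.4, $J_p$ has spectral radius less than $1$. Hence

$$
\|\xi\|_p^2=\sum_{j\ge0}\|J_p^j\xi\|^2
$$

defines a norm. It satisfies $\|J_p\xi\|_p^2=\|\xi\|_p^2-\|\xi\|^2$, so $J_p$ is a strict contraction in this norm. By continuity of the Jacobian and the mean value inequality, there is $\theta_p\in(0,1)$ such that

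$$
\|F_q(u)-u^*\|_p\le\theta_p\|u-u^*\|_p \tag{14}
$$

for all $q\in\mathcal P$ near $p$ and all $u$ near $u^*$. For constant penalties, this already proves (10).

For varying penalties, partition each edge of $\mathcal P$ into at most $L$ intervals. By the Lebesgue number lemma, the intervals can be taken so short that (14) holds with a single $p$ on each cell of the resulting grid. There are finitely many cells. Thus we can choose a common factor $\theta<1$, a common radius $\delta>0$ whose ball about $u^*$ lies in $U$, and $c\ge1$ such that

$$
c^{-1}\|\xi\|\le\|\xi\|_p\le c\|\xi\|
$$

for all the norms involved.

A nondecreasing penalty sequence changes cells at most $3(L-1)$ times. During $j$ consecutive steps in one cell, the Euclidean error is multiplied by at most $c^2\theta^j$. Consequently, (10) holds with $C=c^{6L}$ as long as the preceding iterates lie within distance $\delta$ of $u^*$. With $\eta=\delta/C$, induction on $k$ shows that they always do.

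Finally, suppose that $H\succeq0$. Every feasible $z$ satisfies

$$
z^TA_0z\ \ge\ z^TA_0z+\sum_ly_l^*r_l(z,z)\ =\ z^THz-\sum_ly_l^*a_l\ \ge\ -\sum_ly_l^*a_l,
$$

with equality throughout at $w^*$. Hence $w^*$ is a global minimizer.

Moreover, $K\succeq0$, and $v^TKv=0$ forces both $Gv=0$ and $v^THv=0$, so that $v=0$ by Assumption IV.1. Thus $K\succ0$ for all positive $\zeta_2$ and $\zeta_3$, and $3\zeta_1^0>\lambda_{\max}(H)$ supplies the second inequality in (8). ∎
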